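# Averages of Bayesian Updating Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shmaya and Yariv characterize the predictions of a single Bayesian agent whose theory about the signals is unknown to the observer. We ask what remains testable when the observer sees only the average prediction of several such agents. With two states, every updating rule with predictions in $[1/3,2/3]$ is the average of three Bayesian rules, at all histories of an infinite horizon. Two agents do not suffice for any nondegenerate interval, and with binary signals no population suffices for an interval strictly containing this one. In general, $N$ Bayesians can reproduce every rule with values in a given set of beliefs if and only if no two of those beliefs differ on an event by a factor above $\min\{N-1,|S|\}$, where $S$ is the set of signals. We also characterize the averages of arbitrary populations, by one inequality at each history. Finally, we determine up to a universal constant how closely $N$ Bayesians can imitate any population, for every number of states and signals.

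**JEL classification:** D70, D80, D83.

**Keywords:** Bayesian Updating, Aggregation, Consensus Forecasts.

## 1. Introduction

### 1.1 Overview

Data on beliefs often come as averages. Surveys publish a consensus forecast, and experiments report the mean answer of their subjects. Shmaya and Yariv (2008) show that the testable content of Bayesian updating by one agent is a convex hull condition: her current prediction must be a mixture of the predictions she would make after the next signal. The weights in this mixture are personal, so the condition need not survive averaging. This paper determines what does survive, and how the answer depends on the size of the group.

Consider two forecasters who each put probability 40% on a recession. A public signal, $u$ or $d$, is about to arrive. The first will move to 90% after $u$ and to 30% after $d$. The second will do the reverse. Both are Bayesian, yet their average will rise to 60% whichever signal arrives.

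Can this go on? Suppose the consensus alternates between 40% and 60% forever, whatever the signals. Two Bayesians cannot produce this pattern, because along some history they are driven further and further apart. One might expect a third forecaster only to postpone the contradiction. In fact three can keep it up forever. They can produce *any* consensus that stays between $1/3$ and $2/3$.

Our main result gives the exact boundary. Define the *spread* of a set of beliefs as the largest factor by which two of its members differ on an event. Every rule with values in the set is an average of $N$ Bayesian rules if and only if the spread is at most $N-1$ and at most the number of signals. When the inequality is strict, each agent can be given a theory under which every finite history has positive probability. The state space is arbitrary.

We then remove the restriction on the range of predictions. A rule is the average of some population of Bayesians if and only if the current probability of each event is at most the *sum* of its probabilities after the possible next signals. A finite group cannot reproduce all such rules, but it can come uniformly close. With state space $K$ and signal set $S$, the worst-case error of $N$ agents is of order

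$$\frac1N\min\Big\{|K|-1,\ 1+\sqrt{N/|S|}\Big\},$$

and it equals $1/N$ when there are two states.

### 1.2 Related Literature

The model and the one-agent characterization are those of Shmaya and Yariv (2008). Hamze Bajgiran and Owhadi (2021) settle its event-based version under a richness condition. Shmaya and Yariv (2016) show that the restrictions on one agent disappear if she may hold arbitrary conjectures about how the experimenter chooses what to reveal. Our agents have no such freedom, and each of them passes the convex hull test. Molavi (2021) studies which belief dynamics can be attributed to Bayesians with possibly misspecified models. Augenblick and Rabin (2021) derive tests from the martingale property under the true distribution.

It is classical that averaging with fixed weights does not commute with Bayes' rule; see Raiffa (1968) and the survey by Genest and Zidek (1986). The one-step example above is an instance. Average expectations also behave unlike individual ones when information is private (Allen, Morris, and Shin, 2006; Coibion and Gorodnichenko, 2015). In our setting all signals are public and only theories differ. We are not aware of an earlier description of the set of rules that averaging produces, or of the number of agents required.

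The form of the question comes from the work of Sonnenschein (1973), Mantel (1974), and Debreu (1974) on excess demand, and from Browning and Chiappori (1998) on the restrictions that small groups retain. Debreu uses as many consumers as there are goods. Here the required number of agents depends on a likelihood ratio and not on a dimension.

Our last theorem is in the spirit of the Shapley–Folkman lemma (Starr, 1969). That lemma gives bounds that grow with the dimension of the space of rules, and hence with the horizon. Sampling $N$ members of the population and taking a union bound over histories also gives bounds that grow with the horizon. Ours hold for an infinite horizon.

### 1.3 Structure of the Paper

Section 2 sets up the model. Section 3 states the main result and gives the construction behind it. Section 4 treats populations of unrestricted size, including the case of partial observations. Section 5 studies approximation by small groups, and Section 6 concludes. The longer proofs are in the Appendix.

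## 2. The Model

The state space $K$ is a standard Borel space with at least two points. The signal set $S$ is finite, with $m=|S|\ge2$. A *history* is an element of $S^*=\bigcup_{n\ge0}S^n$. We write $\varnothing$ for the empty history, $|\alpha|$ for the length of $\alpha$, and $\alpha s$ for $\alpha$ followed by the signal $s$. A *path* is an element of $S^\infty$. A *subtree* $(r,L)$ consists of a history $r$ and a finite set $L$ of its continuations such that every path through $r$ meets $L$ exactly once.

For measures on $K$, $p\le q$ means that $p(B)\le q(B)$ for every Borel set $B$. The distance between two beliefs is $d(p,q)=\sup_B|p(B)-q(B)|$.

An *updating rule* is a map $x:S^*\to\Delta(K)$, with values denoted $x[\alpha]$. Following Shmaya and Yariv (2008), we call $x$ *sound* if for every $\alpha$ there is $\lambda(\cdot|\alpha)\in\Delta(S)$ such that

$$x[\alpha]=\sum_{s\in S}\lambda(s|\alpha)\,x[\alpha s].\tag{1}$$

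We call it *strictly sound* if all the weights can be chosen positive. Iterating (1) shows that $x[r]\in\operatorname{Conv}\{x[l]:l\in L\}$ for every subtree $(r,L)$.

By their Theorem 1, a rule is sound if and only if its continuation from every history consists of the conditional beliefs of some probability measure on $K\times S^\infty$. By the corollary in their Section 6, it is strictly sound if and only if it comes from a single such measure that gives every history positive probability. By a *Bayesian* we mean an agent with a sound rule. An agent is therefore not excused from coherence after a history she thought impossible.

**Definition (Averages).** *A rule $\sigma$ is an $N$-average if $\sigma=\sum_{i=1}^Nw_ix_i$ for sound rules $x_i$ and constants $w_i\ge0$ that sum to one. It is a population average if*

$$\sigma[\alpha](B)=\int x_i[\alpha](B)\,\nu(di)\quad\text{for all }\alpha\text{ and }B,$$

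*where $\nu$ is a probability measure on a set of agents, each $x_i$ is sound, and the integrands are measurable.*

The weights in (1) are at most one. Every sound rule, and hence every population average, is therefore *subadditive*:

$$\sigma[\alpha]\le\sum_{s\in S}\sigma[\alpha s]\quad\text{for every }\alpha.\tag{2}$$

Our constructions start from a simple kind of agent. A function $x$ on $S^*$ is *anchored* if every history $\alpha$ has an *expected signal* $e(\alpha)$ with $x[\alpha e(\alpha)]=x[\alpha]$. An anchored rule is sound, since (1) holds with all the weight on $e(\alpha)$. The Appendix shows how to pass from anchored rules to strictly sound ones.

## 3. Main Result

The *spread* of a set $D\subseteq\Delta(K)$ is

$$\rho(D)=\inf\{c\ge1:\ p\le c\,q\text{ for all }p,q\in D\}.$$

The infimum is attained when it is finite, and $\rho(D)>1$ whenever $D$ has at least two elements.

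**Theorem 1.** *Let $N\ge2$, and let $D\subseteq\Delta(K)$ have at least two elements.*

1. *Every rule with values in $D$ is an $N$-average if and only if*
$$\rho(D)\le\min\{N-1,\ |S|\}.\tag{3}$$
2. *If (3) holds strictly, every rule with values in $D$ is a weighted average of at most $N$ strictly sound rules.*
3. *If $\rho(D)>|S|$, some rule with values in $D$ is not a population average.*

Thus, when $\rho(D)\le|S|$, the number of Bayesians needed to reproduce all behavior within $D$ is exactly $\lceil\rho(D)\rceil+1$. With two states and $D=[p,1-p]$, where $0<p<1/2$, condition (3) reads $p\ge1/\min\{N,|S|+1\}$.

Necessity rests on the following restriction. A small group can move its average by a large factor, regardless of the signals, only a bounded number of times.

**Lemma (Oscillation).** *Let $\sigma$ be an $N$-average with $N\ge2$, let $B\subseteq K$ be Borel, and let $h>(N-1)b\ge0$. Suppose there are dates $n_1<n_1'<\dots<n_J<n_J'$ such that, for each $j$, $\sigma[\alpha](B)\ge h$ at every history of length $n_j$ and $\sigma[\alpha](B)\le b$ at every history of length $n_j'$. Then*

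$$J\le\frac{h}{h-(N-1)b}.$$

**Proof.** Put $R=N-1$ and $z_i[\alpha]=w_ix_i[\alpha](B)$. By soundness, every history has a continuation of any given greater length at which $z_i$ is at least as large. It also has one at which $z_i$ is at least as small.

Let $M_j$ be the maximum of $z_i[\alpha]$ over all agents $i$ and all histories $\alpha$ of length $n_j$. Then there are an agent $i$ and a history $\beta$ of length $n_j'$ with $z_i[\beta]\ge M_j$. It follows that $u_j=b-M_j$ is nonnegative, and that some other agent $i'$ has $z_{i'}[\beta]\le u_j/R$.

If $j<J$, the same bound on $z_{i'}$ holds at some history of length $n_{j+1}$. There the remaining $R$ agents contribute at least $h-u_j/R$. Hence $M_{j+1}\ge h/R-u_j/R^2$, and so

$$u_{j+1}\le \frac{u_j}{R^2}-\Big(\frac hR-b\Big)\le u_j-\Big(\frac hR-b\Big).$$

Since $u_1\le b$ and $u_J\ge0$, we get $(J-1)(h/R-b)\le b$. This is the stated bound. ∎

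For sufficiency, we must keep the agents from drifting apart. In the construction, one agent is left holding a stale belief after each signal. A *balancer* offsets that belief exactly, and the remaining agents track the target. The balancer is herself Bayesian because, when the last signal is repeated, neither she nor her partner has to move.

**Proof of Theorem 1.** Suppose $\rho(D)>m$. Choose $p,q\in D$ and $B$ with $p(B)>m\,q(B)$. The rule that equals $p$ at $\varnothing$ and $q$ elsewhere violates (2). This proves part 3.

Suppose $\rho(D)>N-1$. Choose $p,q\in D$ and $B$ with $p(B)>(N-1)q(B)$. By the lemma, the rule that equals $p$ at even dates and $q$ at odd dates is not an $N$-average. Hence (3) is necessary.

Now assume (3). Write $\rho=\rho(D)$ and $R=\min\{N-1,m\}$, and note that $R\ge2$. Let $\sigma$ take values in $D$. Each $\sigma[\alpha]$ has a density $\phi_\alpha$ with respect to $\sigma[\varnothing]$, and $\phi_\alpha\le\rho\phi_\beta$ almost everywhere for all $\alpha,\beta$. As $S^*$ is countable, the measure $a$ with density $\inf_\beta\phi_\beta$ satisfies

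$$a\le\sigma[\alpha]\le\rho\,a\quad\text{for every }\alpha.\tag{4}$$

Define

$$u[\alpha]=\frac{\sigma[\alpha]-a}{R-1}.$$

Then $0\le u[\alpha]\le a$. The total mass of $u[\alpha]$ is $w=(1-a(K))/(R-1)$, which does not depend on $\alpha$.

Fix a surjection $c:S\to\{1,\dots,R\}$, and set $j(\varnothing)=1$ and $j(\alpha s)=c(s)$. For $i=1,\dots,R$, define

$$z_i[\varnothing]=u[\varnothing],\qquad z_i[\alpha s]=\begin{cases}z_i[\alpha]&\text{if }c(s)=i,\\ u[\alpha s]&\text{otherwise.}\end{cases}\tag{5}$$

For the balancer, define $z_0[\alpha]=a-z_{j(\alpha)}[\alpha]$.

We have $z_i[\alpha]=u[\alpha]$ for all $i\in\{1,\dots,R\}$ other than $j(\alpha)$. Therefore

$$\sum_{i=0}^Rz_i[\alpha]=a+(R-1)u[\alpha]=\sigma[\alpha].\tag{6}$$

For $i\ge1$, every value of $z_i$ is a value of $u$, so it lies between $0$ and $a$ and has mass $w$. Every value of $z_0$ is consequently nonnegative and has mass $a(K)-w$.

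For $i\ge1$, the function $z_i$ is unchanged by any signal $s$ with $c(s)=i$. At the history $\alpha$, the function $z_0$ is unchanged by any signal $s$ with $c(s)=j(\alpha)$. All $R+1$ functions are thus anchored. Discard those of mass zero and divide each of the others by its mass. Then (6) expresses $\sigma$ as a weighted average of at most $R+1\le N$ sound rules.

Part 2 is proved in the Appendix. ∎

**Example.** Let $K=\{0,1\}$ and $S=\{1,2\}$, and identify a belief with the probability of state $1$. Suppose $\sigma$ takes values in $[1/3,2/3]$. We can take $a$ to give mass $1/3$ to each state, and the three weights are then equal. Agents 1 and 2 start at $3\sigma[\varnothing]-1$. When signal $s$ arrives at history $\alpha$, agent $s$ keeps her belief and the other agent moves to $3\sigma[\alpha s]-1$. The balancer reports one minus the belief of agent $s$.

**Disagreement.** The agents in the construction hold very different theories, and some such disagreement is unavoidable. If all agents use the same weights in (1), their average is sound. If finitely many agents have mutually absolutely continuous distributions over paths, then their average probability of any event converges almost surely, by martingale convergence. An alternating consensus therefore requires disagreement about which sets of infinite paths are null. Part 2 shows that, away from the boundary in (3), the agents can still agree that every finite history is possible.

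## 4. Large Populations

We now allow arbitrary predictions and arbitrarily many agents. Subadditivity turns out to be the only restriction.

**Theorem 2 (Population Averages).** *Let $\sigma$ be an updating rule.*

1. *$\sigma$ is a population average if and only if it satisfies (2).*
2. *Suppose $K$ is finite. Then $\sigma$ is the average of a population of strictly sound rules if and only if, for every $\alpha$ and $k$,*
$$\sigma[\alpha](k)=\sum_s\sigma[\alpha s](k)=0\qquad\text{or}\qquad0<\sigma[\alpha](k)<\sum_s\sigma[\alpha s](k).\tag{7}$$

The idea is to make each agent certain of one state. Subadditivity leaves enough room for each agent to keep her opinion after one of the signals. The others change their minds so as to fill the remaining room.

**Proof of part 1.** Necessity was shown in Section 2. Assume (2). Let $f_\alpha(s|\cdot)$ be a density of $\sigma[\alpha s]$ with respect to $\sum_t\sigma[\alpha t]$. Choose the versions so that $f_\alpha(\cdot|k)\in\Delta(S)$ for every $k$. By (2),

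$$g_{\alpha s}(dk):=f_\alpha(s|k)\,\sigma[\alpha](dk)\ \le\ \sigma[\alpha s](dk).\tag{8}$$

Let $q_{\alpha s}$ be the measure $\sigma[\alpha s]-g_{\alpha s}$ normalized to mass one, or any belief if that measure is zero.

Generate random states $(\kappa_\alpha)_{\alpha\in S^*}$ recursively. Draw $\kappa_\varnothing$ from $\sigma[\varnothing]$. Given $\kappa_\alpha$, draw $e(\alpha)$ from $f_\alpha(\cdot|\kappa_\alpha)$ and set $\kappa_{\alpha e(\alpha)}=\kappa_\alpha$. For each $s\ne e(\alpha)$, draw $\kappa_{\alpha s}$ independently from $q_{\alpha s}$.

If $\kappa_\alpha$ has law $\sigma[\alpha]$, then $\kappa_{\alpha s}$ has law

$$g_{\alpha s}+\big(1-g_{\alpha s}(K)\big)q_{\alpha s}=\sigma[\alpha s].$$

Every realization gives an anchored rule $x[\alpha]=\delta_{\kappa_\alpha}$, and the average of these rules is $\sigma$. ∎

Part 2 is proved in the Appendix. It shows that strictness cannot be dropped from part 2 of Theorem 1. With two signals, a sure fall from $2/3$ to $1/3$ violates (7).

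The characterization extends to incomplete questionnaires. The convex hull in Theorem 2 of Shmaya and Yariv (2008) is replaced by a sum.

**Corollary (Partial Observations).** *Let $A\subseteq S^*$. A map $\sigma:A\to\Delta(K)$ extends to a population average if and only if $\sigma[r]\le\sum_{l\in L}\sigma[l]$ for every subtree $(r,L)$ with $r\in A$ and $L\subseteq A$.*

## 5. Approximation by Small Groups

Some population averages are not $N$-averages for any $N$. Suppose, for instance, that the consensus probability of an event halves at every date. A large population can do this, because at each date only half of the remaining believers need to keep their opinion. In a finite group, an agent who initially gives the event positive probability never lowers it along some path.

To measure the gap, define

$$\delta(N,K,S)=\sup_\sigma\ \inf_\tau\ \sup_{\alpha\in S^*}d(\sigma[\alpha],\tau[\alpha]),$$

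where $\sigma$ ranges over population averages and $\tau$ over $N$-averages. We put $|K|-1=\infty$ when $K$ is infinite.

**Theorem 3 (Small Groups).** *Let $N\ge2$ and $X=\min\{|K|-1,\ 1+\sqrt{N/|S|}\}$. Then*

$$\frac{X}{16N}\le\delta(N,K,S)\le\frac{3X}{N}.$$

*If $|K|=2$, then $\delta(N,K,S)=1/N$. These statements remain true if $\tau$ is required to be an equally weighted average of $N$ strictly sound rules.*

For a fixed signal set, the error is thus of order $1/N$ on a fixed finite state space and of order $1/\sqrt N$ on an infinite one. The transition occurs at about $\sqrt{N/|S|}$ states.

The square root comes from a trade-off. An agent can safely keep her belief if the states she believes in will retain their probability along a common path. Agents who revise at the same time can divide the states among themselves with this in mind, and few of them end up with incompatible states. Agents who revise at different times cannot coordinate in this way. The group must therefore either tolerate a few badly placed agents in each of many cohorts, or occasionally sacrifice a whole cohort. The upper bound balances these two costs. The lower bound shows that unequal weights and more elaborate theories improve on this by at most a constant factor.

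## 6. Conclusions

Averaging turns the convex hull test for one Bayesian into a subadditivity test for a population. Within a range of beliefs whose spread is at most two, three agents already remove every restriction, whereas two agents never do. Rejecting Bayesian updating from averaged data therefore requires either large proportional differences between predictions or assumptions about how much the agents agree.

For a fixed $N$, we have determined the ranges on which every rule is an $N$-average, and how far a population average can be from the $N$-averages. We have not given an exact test for whether a particular rule is an $N$-average.

## Appendix

**Lemma (Smoothing).** *Fix expected signals $e:S^*\to S$ and numbers $\eta_\alpha\in(0,1)$. There are strictly positive weights $\lambda$ and a linear operator $E$ with the following properties. If $x$ is a bounded function from $S^*$ to a Banach space and is anchored by $e$, then:*

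1. *$Ex$ satisfies (1) with the weights $\lambda$.*
2. *$Ex[\alpha]$ is a countable convex combination of the values of $x$ at $\alpha$ and its continuations, with weight at least $1-\eta_\alpha$ on the value $x[\alpha]$.*

**Proof.** At a history $\beta$, give the signals other than $e(\beta)$ total weight $2^{-|\beta|-1}\min_\alpha\eta_\alpha$, divided equally among them. The minimum is over the initial segments $\alpha$ of $\beta$, including $\beta$ itself. Give $e(\beta)$ the remaining weight. Let $Q_\alpha$ be the law of a path that begins with $\alpha$ and continues according to these weights.

By the Borel–Cantelli lemma, $Q_\alpha$ is concentrated on the countable set of paths with finitely many unexpected signals. Along such a path $\omega$, the function $x$ is eventually equal to a constant $x(\omega)$. Put

$$Ex[\alpha]=\sum_\omega Q_\alpha(\{\omega\})\,x(\omega).$$

The first property follows from $Q_\alpha=\sum_s\lambda(s|\alpha)Q_{\alpha s}$. The second holds because the probability of any unexpected signal after $\alpha$ is at most $\eta_\alpha\sum_{n\ge|\alpha|}2^{-n-1}\le\eta_\alpha$. ∎

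**Proof of Theorem 1, part 2.**

Smoothing the agents changes their average slightly. We compensate by changing the target in advance.

Suppose $\rho<R$. Multiply the measure $a$ in (4) by a constant in $(\rho/R,1)$, and define $u=(\sigma-a)/(R-1)$ using this new $a$. Then, for some $\varepsilon>0$,

$$\varepsilon a\le u[\alpha]\le(1-\varepsilon)a\quad\text{for every }\alpha.$$

As before, $u[\alpha]$ has a constant mass $w$.

Identify $L^\infty(a)$ with the signed measures that have bounded density with respect to $a$. Let $\mathcal V$ be the Banach space of bounded functions from $S^*$ to $L^\infty(a)$, with the supremum norm. For $v\in\mathcal V$ and $1\le i\le R$, let $Z_iv$ be the result of the recursion (5) with $v$ in place of $u$. Let $Z_0v[\alpha]=Z_{j(\alpha)}v[\alpha]$. These operators are linear, have norm at most one, and satisfy

$$\sum_{i=1}^RZ_i-Z_0=(R-1)I.$$

Each $Z_iv$ is anchored by expected signals that do not depend on $v$. Let $E_i$ be the corresponding smoothing operator, with all $\eta_\alpha$ equal to $\eta$. Define

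$$T=\frac1{R-1}\Big(\sum_{i=1}^RE_iZ_i-E_0Z_0\Big).$$

By the lemma, $\|E_iZ_i-Z_i\|\le2\eta$. Hence $\|T-I\|\le2\eta(R+1)/(R-1)\le6\eta$. For small $\eta$, the function $v=\sum_{n\ge0}(I-T)^nu$ therefore satisfies

$$Tv=u,\qquad\|v-u\|\le\frac{6\eta}{1-6\eta}\le\varepsilon.$$

In particular, $0\le v[\alpha]\le a$ for every $\alpha$.

If all values of a function have the same total mass, then all values of its image under $E_iZ_i$ have that mass, and the same is true for $T$. Thus the values of $(I-T)^nu$ have mass zero for $n\ge1$, and every $v[\alpha]$ has mass $w$.

Put $z_i=E_iZ_iv$ for $1\le i\le R$, and $z_0=a-E_0Z_0v$. These functions take nonnegative values and have the constant positive masses $w$ and $a(K)-w$, respectively. Each satisfies (1) with positive weights. Their sum is $a+(R-1)Tv=\sigma$. Normalizing them completes the proof. ∎

**Proof of Theorem 2, part 2.**

A strictly sound rule satisfies (7), because all its weights lie in $(0,1)$. Condition (7) is preserved by averaging. This proves necessity.

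Conversely, assume (7). Given numbers $\eta_\alpha\in(0,1)$, let $\mathcal C$ be the set of rules $\sigma'$ that vanish wherever $\sigma$ does and satisfy $|\sigma'[\alpha](k)-\sigma[\alpha](k)|\le\eta_\alpha$ for all $\alpha$ and $k$. Each history appears in only finitely many of the strict inequalities in (7). We can therefore choose the $\eta_\alpha$ so small that every member of $\mathcal C$ satisfies those inequalities, and that $\eta_\alpha$ is below every positive entry of $\sigma[\alpha]$. The set $\mathcal C$ is convex, and compact in the product topology.

For $\sigma'\in\mathcal C$, construct the random anchored rule of part 1 with average $\sigma'$. Smooth each realization using its expected signals and the numbers $\eta_\alpha$. Let $\Phi(\sigma')$ be the average of the resulting strictly sound rules. By the lemma,

$$|\Phi(\sigma')[\alpha](k)-\sigma'[\alpha](k)|\le\eta_\alpha.$$

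If $\sigma[\alpha](k)=0$, then by (7) the state $k$ has probability zero at all continuations of $\alpha$. In that case $\Phi(\sigma')[\alpha](k)=0$. It follows that

$$\sigma'\longmapsto\sigma+\sigma'-\Phi(\sigma')$$

maps $\mathcal C$ into itself.

This map is continuous. Indeed, the strict inequalities ensure that the denominators defining $q_{\alpha s}$, and those defining $f_\alpha(s|k)$ for $k$ in the support of $\sigma[\alpha]$, are positive on $\mathcal C$. The law of $(\kappa_\beta,e(\beta))_{|\beta|\le n}$ thus depends continuously on $\sigma'$. For $n\ge|\alpha|$, the smoothed prediction at $\alpha$ is within $2^{-n}$ of the $Q_\alpha$-expectation of the unsmoothed prediction at date $n$. That expectation is a fixed function of these finitely many variables. Hence $\Phi(\cdot)[\alpha]$ is a uniform limit of continuous functions.

The Schauder–Tychonoff theorem states that a continuous map from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point. At a fixed point $\sigma'$ we have $\Phi(\sigma')=\sigma$. ∎

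**Proof of Corollary (Partial Observations).**

Necessity follows by iterating (2).

For sufficiency, call $\alpha$ *covered* if every path through $\alpha$ meets $A$ at $\alpha$ or later. The first such meeting points form a set $L(\alpha)$, which is finite by König's lemma. Put $C[\alpha]=\sum_{l\in L(\alpha)}\sigma[l]$. This measure has mass at least one, and it equals $\sigma[\alpha]$ when $\alpha\in A$.

We construct a subadditive rule $\tau$ with $\tau[\alpha]\le C[\alpha]$ at every covered history. Choose $\tau[\varnothing]$ subject to this requirement. Given $\tau[\alpha]$, we write it as a sum of nonnegative measures $g_s$, with $g_s\le C[\alpha s]$ whenever $\alpha s$ is covered. There are two cases.

- If some $\alpha s$ is not covered, assign all of $\tau[\alpha]$ to that signal.
- Otherwise $\alpha$ is covered and $C[\alpha]\le\sum_sC[\alpha s]$. This is an equality if $\alpha\notin A$, and it is the hypothesis if $\alpha\in A$. Split $\tau[\alpha]$ using densities, as in (8).

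Each $g_s$ has mass at most one. We can thus choose a belief $\tau[\alpha s]\ge g_s$ that is at most $C[\alpha s]$ when $\alpha s$ is covered. The resulting rule is subadditive. It agrees with $\sigma$ on $A$, since two probability measures that are ordered are equal. Theorem 2 now applies. ∎

**Proof of Theorem 3.**

We prove two upper bounds and two lower bounds, and then combine them. In Steps 1 and 2, $\sigma$ is an arbitrary subadditive rule, and the $N$ agents are anchored and equally weighted.

*Step 1: if $K$ is finite, then $\delta(N,K,S)\le(|K|-1)/N$.*

Each agent is always certain of one state. We maintain the property that at most $\lceil N\sigma[\alpha](k)\rceil$ agents are certain of $k$ at $\alpha$. These quotas sum to at least $N$, so the property can be arranged at $\varnothing$. By (2),

$$\lceil N\sigma[\alpha](k)\rceil\le\sum_s\lceil N\sigma[\alpha s](k)\rceil.$$

We can therefore assign expected signals at $\alpha$ so that at most $\lceil N\sigma[\alpha s](k)\rceil$ of the agents certain of $k$ expect $s$. After $s$, the agents who expected it keep their beliefs, and the others fill vacant places in the quotas.

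The average exceeds $\sigma[\alpha]$ by less than $1/N$ at each state, and it does so at no more than $|K|-1$ states. The bound follows.

*Step 2: $\delta(N,K,S)\le\big(1+2\sqrt{N/(m-1)}\big)/N$.*

Take the functions $f_\beta$ from (8). Let $P_\alpha$ be the following distribution on $K\times S^\infty$. The state $k$ is drawn from $\sigma[\alpha]$. The path begins with $\alpha$, and then passes from each history $\beta$ to $\beta s$ with probability $f_\beta(s|k)$. By (8),

$$P_\alpha\text{ restricted to the paths through }\alpha s\text{ is at most }P_{\alpha s}.\tag{9}$$

Order $S$, and order paths lexicographically. Call a finite list of probability measures on $K\times S^\infty$ *sorted* if the following holds. Whenever an earlier measure gives positive probability to a history $\beta$, and a later one to a history $\gamma$ of the same length, we have $\beta\le\gamma$ lexicographically.

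Any measure of integer mass $n$ is the sum of a sorted list of $n$ probability measures. To obtain the list, cut the measure at the $n$-quantiles of its path coordinate, dividing atoms proportionally where necessary.

Fix an integer $H\ge1$ and put

$$G=H+\frac{N}{H(m-1)}.$$

At each history $\alpha$, every agent is either *active* or *retired*. We maintain three properties.

(a) Each active agent $i$ holds a probability measure $\pi_i$ on $K\times S^\infty$ and reports its marginal on $K$. The sum of these measures is at most $NP_\alpha$.

(b) The active agents are divided into at most $H$ cohorts. The measures within each cohort form a sorted list.

(c) At most $G$ agents are retired.

At $\varnothing$, we form a single cohort by cutting $NP_\varnothing$. Suppose the properties hold at $\alpha$. Without changing any report at $\alpha$, we choose expected signals as follows.

First, if there are $H$ cohorts, retire the smallest. It has at most $N/H$ members.

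Second, retire each active agent whose measure gives positive probability to two or more of the histories $\alpha s$. Within a sorted list, the highest next signal charged by one such agent is at most the lowest charged by the next. Each cohort therefore contains at most $m-1$ of them.

The number of retired agents is now at most

$$G+\frac NH+(m-1)(H-1)=mG-(m-1).$$

Divide them as evenly as possible among the $m$ expected signals. Since $\lceil n/m\rceil\le(n+m-1)/m$ for every integer $n$, each signal is expected by at most $G$ retired agents. The measure of each remaining active agent is concentrated on the paths through a single $\alpha s$, and she expects that signal.

Now let $s$ arrive. The agents who expected $s$ keep their reports and their status, and the active ones keep their measures and cohorts. By (9), these measures sum to at most $NP_{\alpha s}$. Subtract them from $NP_{\alpha s}$. The remainder has mass at least $n$, where $n$ is the number of agents who did not expect $s$. If $n>0$, scale the remainder to mass $n$, cut it into a sorted list, and give the pieces to those agents as a new active cohort. Properties (a)–(c) then hold at $\alpha s$.

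Let $\tau$ be the average report. By (a) and (c), $\tau[\alpha](B)\le\sigma[\alpha](B)+G/N$ for every $B$. Hence $d(\sigma[\alpha],\tau[\alpha])\le G/N$. Taking $H=\lceil\sqrt{N/(m-1)}\,\rceil$ gives the bound.

*Step 3: $\delta(N,K,S)\ge1/N$.*

Let $\sigma$ be supported on two states and depend only on the date. At each date the odds of the first state either double or halve. Choose these moves so that its probability has limit inferior $0$ and limit superior $1$. Neither state ever loses more than half its probability in one step. Thus $\sigma$ is subadditive, and it is a population average by Theorem 2.

Suppose an $N$-average is uniformly within $\varepsilon<1/N$ of $\sigma$. Choose $b\in(\varepsilon,1/N)$ and put $h=1-b$, so that $h>(N-1)b$. The hypotheses of the Oscillation Lemma then hold with arbitrarily large $J$, a contradiction.

*Step 4: if $n$ is an integer with $1\le n\le|K|-1$ and $mn^2\le N$, then $\delta(N,K,S)\ge n/(14N)$.*

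Label $n+1$ of the states $0,1,\dots,n$. We construct a rule that first introduces the states $1,\dots,n$ one at a time, and then dilutes them together. The first phase forces agents to specialize. The second makes specialization costly. Throughout, any probability not otherwise assigned goes to state $0$.

Fix a signal $s_0$, and let $\alpha_j$ consist of $j$ copies of it. For $0\le j\le n$, let $\sigma[\alpha_j]$ give probability $1/n$ to each of the states $1,\dots,j$. At histories with a signal other than $s_0$ among their first $n$ entries, put $\sigma=\delta_0$.

Expanding a leaf of a subtree adds $m-1$ leaves, and $m\le N/n$. There is therefore a subtree $(\alpha_n,L)$ whose number of leaves $M$ satisfies

$$2N/n\le M\le3N/n.$$

For a history $\beta$ in this subtree, let $M_\beta$ be the number of leaves that equal or continue $\beta$. Put $\sigma[\beta](k)=M_\beta/(Mn)$ for $k=1,\dots,n$. After a leaf, keep the prediction constant.

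This rule is subadditive. At $\alpha_j$ with $j<n$, the mass on $1,\dots,j$ is retained after $s_0$, and state $0$ has probability one after any other signal. At an internal history of the subtree, (2) holds with equality for the states $1,\dots,n$, and the probability of $0$ rises after every signal. Everywhere else the prediction does not change. Hence $\sigma$ is a population average.

Let $\tau=\sum_iw_ix_i$ be an $N$-average that is uniformly within $\varepsilon$ of $\sigma$. Let $z_i[\alpha]\in\mathbb R_+^n$ list the masses that $w_ix_i[\alpha]$ gives to the states $1,\dots,n$. For $y\in\mathbb R^n_+$ and $1\le j\le n$, write

$$|y|_j=\sum_{k\le j}y(k),\qquad I_j(y)=|y|_j-\max_{k\le j}y(k).$$

Thus $I_j(y)$ is the mass on $1,\dots,j$ outside the largest of these coordinates.

*The first phase.* Fix $1\le j<n$, and put $y_i=z_i[\alpha_j]$ and $y_i'=z_i[\alpha_{j+1}]$. By soundness,

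$$y_i=\lambda_iy_i'+r_i,\qquad\lambda_i\in[0,1],\qquad0\le r_i\le\sum_{s\ne s_0}z_i[\alpha_js].$$

Since $\tau$ is within $\varepsilon$ of $\sigma$,

$$\sum_i|r_i|_j\le(m-1)\varepsilon,\qquad\sum_i\big(|y_i'|_j-|y_i|_j\big)\le2\varepsilon,\qquad\sum_iy_i(j+1)\le\varepsilon.$$

Because $(1-\lambda_i)y_i'=y_i'-y_i+r_i$ and $\lambda_iy_i'\le y_i$, these bounds give

$$\sum_i(1-\lambda_i)|y_i'|_j\le(m+1)\varepsilon,\qquad\sum_i\lambda_iy_i'(j+1)\le\varepsilon.\tag{10}$$

The function $I_j$ is the minimum of the sums of $j-1$ of the first $j$ coordinates. As $y_i'\le y_i+(1-\lambda_i)y_i'$, it follows that

$$I_j(y_i')\le I_j(y_i)+(1-\lambda_i)|y_i'|_j.$$

Moreover, a minimum of two numbers is at most any convex combination of them, so

$$I_{j+1}(y_i')-I_j(y_i')=\min\Big\{\max_{k\le j}y_i'(k),\ y_i'(j+1)\Big\}\le(1-\lambda_i)|y_i'|_j+\lambda_iy_i'(j+1).$$

Adding these two inequalities, summing over $i$, and using (10), we obtain

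$$\sum_iI_{j+1}(z_i[\alpha_{j+1}])\le\sum_iI_j(z_i[\alpha_j])+(2m+3)\varepsilon.$$

Now $I_1=0$, $2m+3\le4m$, and $\sum_i|z_i[\alpha_n]|_n\ge1-\varepsilon$. Therefore

$$\sum_i\max_kz_i[\alpha_n](k)\ge1-\varepsilon-4m(n-1)\varepsilon\ge1-4mn\varepsilon.\tag{11}$$

*The second phase.* Put $\theta=1/(2N)$ and $F(y)=\sum_{k=1}^n(y(k)-\theta)^+$. By (11),

$$\sum_iF(z_i[\alpha_n])\ge\tfrac12-4mn\varepsilon.$$

At a leaf $l\in L$ we have $\sigma[l](k)=1/(Mn)\le\theta$ for $k=1,\dots,n$. The map $t\mapsto(t-\theta)^+$ is superadditive on $\mathbb R_+$, so

$$\sum_iF(z_i[l])\le\sum_{k=1}^n\big(\tau[l](k)-\theta\big)^+\le\sum_{k=1}^n\big(\tau[l](k)-\sigma[l](k)\big)^+\le\varepsilon.$$

By soundness, $z_i[\alpha_n]$ lies in the convex hull of the vectors $z_i[l]$, $l\in L$. Since $F$ is convex and nonnegative, $F(z_i[\alpha_n])\le\sum_{l\in L}F(z_i[l])$. Summing over $i$ yields $\frac12-4mn\varepsilon\le M\varepsilon$. Finally, $M+4mn\le7N/n$, so $\varepsilon\ge n/(14N)$.

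*Step 5: combining the bounds.*

Since $m-1\ge m/2$, Steps 1 and 2 give $\delta(N,K,S)\le3X/N$.

Put $n=\min\{|K|-1,\lfloor\sqrt{N/m}\rfloor\}$, so that $n+2\ge X$. Step 3, together with Step 4 when $n\ge1$, gives

$$N\,\delta(N,K,S)\ge\max\Big\{1,\frac n{14}\Big\}\ge\frac{n+2}{16}\ge\frac X{16}.$$

When $|K|=2$, Steps 1 and 3 give the value $1/N$.

The lower bounds remain valid when the class of approximating rules is restricted. The upper bounds use equally weighted anchored rules. By the Smoothing Lemma, each of these is uniformly within $\eta$ of a strictly sound rule, for any $\eta>0$. This proves the last assertion of the theorem. ∎
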